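\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{Rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\im}{\operatorname{Im}}

\title{Identifying a Linear Process from the Skewness\\ and the Distributions of Its Partial Sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study what the one-dimensional distributions of partial sums reveal about a causal, possibly noninvertible, linear process. Among long memory FARIMA processes with skewed innovations, the third moments of the partial sums alone determine the filter. If the memory parameter is not $1/3$, any infinite set of sample sizes is enough. Under regularity conditions that include a positive spectral density, second and third moments together also determine filters with a smooth power tail of noninteger exponent, and generic filters. For non-Gaussian innovations satisfying a mild condition, the distributions of the partial sums determine every filter with $a_j\sim cj^{d-1}$, $0<d<1/2$, among short and long memory filters. This follows from a description of the possible ambiguities for such filters of infinite order, in terms of the level sets of the cumulated coefficients. Ambiguities do occur: a tiling of the integers gives distinct ARMA processes, and distinct seasonal long memory processes, whose partial sums have the same law at every sample size.
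\end{abstract}

\section{Introduction}
The distribution of the sum $S_n$ of $n$ consecutive observations describes a stationary series at horizon $n$. For short and long memory linear processes, Nasari and Ould-Haye (2020) found the leading term of every moment of $S_n$. They showed that the skewness of $S_n$ behaves like $k(d)/\sqrt n$, and they estimated $k(d)$. This constant depends only on the memory parameter $d$ and on the skewness of the innovations. As in the central limit theorem (Davydov (1970)), the rest of the filter leaves no trace in the limit. We ask whether it is really lost. The variances of the partial sums give the modulus of the transfer function, so the question is whether their skewness, or their distributions, give its phase.

Known identification results use joint distributions. Lii and Rosenblatt (1982) recover the phase from higher order spectra, and Cheng (1992) proves uniqueness of the filter given the law of the process. Giannakis and Mendel (1989) use the covariances together with the moments $\E(X_0^2X_h)$. These quantities distinguish the direction of time, whereas the law of $S_n$ is unchanged by time reversal. At the other extreme, the law of a single linear form in i.i.d.\ variables can give its coefficients at best up to order (cf.\ Marcinkiewicz (1939), Linnik's theory in Chapter 2 of Kagan {\it et al} (1973), and the review in Balabdaoui {\it et al} (2025)). Recovering the order is an infinite analogue of two combinatorial problems: homometric sets (Rosenblatt and Seymour (1982)) and the reconstruction of a string from the compositions of its substrings (Acharya {\it et al} (2015)). We borrow from these two papers the idea of factoring and reversing generating polynomials. To our knowledge the question has not been studied for time series.

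We show that, in the usual long memory models, the filter can be recovered in full. Section 2 deals with moments. Third moments alone identify FARIMA filters (Theorem 1), and second and third moments identify large nonparametric classes (Theorem 2). Section 3 describes which filters of infinite order can share the laws of all their partial sums (Theorem 3). Section 4 gives examples of such pairs, and Section 5 contains the proofs.

\section{Identification from the skewness of partial sums}
We consider causal linear processes
\[
X_t=\sum_{j\ge0}a_j\varepsilon_{t-j},\qquad a_0\ne0,
\]
where the $\varepsilon_t$ are i.i.d.\ with mean zero and variance $\sigma^2\in(0,\infty)$. Put $a(z)=\sum a_jz^j$, and let
\[
A_j=a_0+\dots+a_j\quad(j\ge0),\qquad A_j=a_j=0\quad(j<0).
\]
We always assume that, after a nonzero constant has been moved from the filter to the innovations, one of the following holds.
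\begin{itemize}
\item Short memory ($d=0$): $\sum|a_j|<\infty$ and $A_j\to1$.
\item Long memory ($0<d<1/2$): $a_j=O(j^{d-1})$ and $A_j\sim j^d$.
\end{itemize}
The first class covers all summable filters with nonzero sum. The second covers all filters with $a_j\sim cj^{d-1}$, $c\neq0$, as well as seasonal ones. Invertibility is never assumed. A tilde marks a second process of one of these two kinds, with its own filter, memory parameter and innovation law. We write $S_n=X_1+\dots+X_n$ and $\nabla x_j=x_j-x_{j-1}$.

In this section both innovation laws have a finite third moment, and $\eta=\E(\varepsilon_0^3)\ne0$. We begin with the filters
\begin{equation}\label{frac}
a(z)=(1-z)^{-d}H(z),\qquad 0<d<1/2,
\end{equation}
where $H$ is analytic in a neighbourhood of the closed unit disc and $H(1)\ne0$. They include the causal FARIMA$(p,d,q)$ filters, with moving average roots anywhere except at $1$.

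\begin{thm}\label{T1}
Let $a$ and $\tilde a$ be of the form \eqref{frac}. Suppose that $\E(S_n^3)=\E(\tilde S_n^3)$ for all $n$ in an infinite set $\mathcal N$. If $d=1/3$, suppose in addition that $\mathcal N$ contains every $n\ge1$, or that the variances also agree on $\mathcal N$. Then $\tilde d=d$, $\tilde\eta=\eta$ and $\tilde a=a$.
\end{thm}

Thus the limit of $n^{-1-3d}\E(S_n^3)$ forgets the short run dynamics, but the way in which it is approached determines them.

\begin{corollary}\label{C1}
Consider the model $\phi(B)(1-B)^d(X_t-\mu)=\theta(B)\varepsilon_t$ of fixed orders, where $B$ is the backshift operator and $\phi(0)=\theta(0)=1$. Let $\vartheta=(d,\phi,\theta,\sigma^2,\eta)$ range over a compact set $\Theta$. Assume that on $\Theta$ we have $0<d<1/2$, $\sigma^2>0$, $\eta\ne0$ and $\theta(1)\ne0$, that $\phi$ has no zero in the closed unit disc, and that $\phi$ and $\theta$ are coprime.

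Then every infinite set of positive integers has a finite subset $\mathcal N_0$ such that
\[
\vartheta\mapsto\big(\E(S_n-n\mu)^2,\ \E(S_n-n\mu)^3\big)_{n\in\mathcal N_0}
\]
is injective on $\Theta$. The least squares fit of these moments to the empirical central moments of the moving sums of lengths $n\in\mathcal N_0$ is a strongly consistent estimator of $\vartheta$.
\end{corollary}

The next result needs no analytic structure. Call a filter {\it regular} if the spectral density has no zeros and, in the long memory case, $a_j\sim dj^{d-1}$ and $\nabla a_j=O(j^{d-2})$.

\begin{thm}\label{T2}
Let $a$ and $\tilde a$ be regular, and let $\E(S_n^r)=\E(\tilde S_n^r)$ for $r=2,3$ and all $n\ge1$. Then $\tilde a=a$ in each of the following cases.
\begin{itemize}
\item[(a)] For some $c\ne0$ and some noninteger $\alpha<1/2$,
\[
a_j\sim cj^{\alpha-1}\qquad\text{and}\qquad\nabla^la_j=O(j^{\alpha-1-l})\quad\text{for every }l\ge1.
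\]
\item[(b)] The ratios $a_j/a_0$, $j\ge1$, are algebraically independent over $\mathbb Q$.
\end{itemize}
\end{thm}

\begin{Rem}
Conditions (a) and (b) concern only one of the two filters. Condition (a) restricts only its tail, and allows long memory ($\alpha=d$) as well as short memory ($\alpha<0$). Condition (b) holds almost surely when the ratios are drawn at random with absolutely continuous finite-dimensional laws. Section 4 shows that regularity alone is not enough under short memory. We do not know whether it is enough under long memory.
\end{Rem}

\section{Identification from the distributions of partial sums}
We now drop the assumptions of skewness, smoothness and positivity of the spectral density. Let $\varphi$ be the characteristic function of $\varepsilon_0$. We assume that $\varepsilon_0$ is not Gaussian and that
\begin{equation}\label{M}
\text{$\varepsilon_0$ has all moments,}\qquad\text{or}\qquad\int_0^T\log\frac1{|\varphi(t)|}\,dt=O(T^3)\quad(T\to\infty).
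\end{equation}
The second alternative needs no moment beyond the second. It holds for infinitely divisible laws, since then $|\varphi(t)|\ge e^{-\sigma^2t^2/2}$. It also holds for laws bounded on one side, since then $\log|\varphi(t)|/(1+t^2)$ is integrable. Nothing beyond mean zero and finite variance is asked of $\tilde\varepsilon_0$.

The answer involves the level sets $E_v=\{j\in\Z:A_j=v\}$. Under short memory we leave out the limiting level $v=1$. Each remaining level set is finite, except $E_0$, which consists of the negative integers and finitely many others. Hence
\[
L_v(z)=\sum_{j\ge0}\ell_{v,j}z^j,\qquad \ell_{v,j}=1_{E_v}(j)-1_{E_v}(j-1),
\]
is a polynomial, and it determines $E_v$. An {\it all-pass function} is a real rational function $R$ with $R(z)R(1/z)=1$.

\begin{thm}\label{T3}
Suppose that infinitely many $a_j$ are nonzero, and that $\varepsilon_0$ is not Gaussian and satisfies \eqref{M}. If $S_n$ and $\tilde S_n$ have the same law for every $n\ge1$, then $\tilde d=d$ and the following holds.
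\begin{itemize}
\item[(i)] If $d>0$, there is an all-pass function $R$ with $\tilde L_v=RL_v$ for all $v$.
\item[(ii)] If $d=0$, there are all-pass functions $R_+$ and $R_-$ with
\[
\tilde L_{1-u}\pm\tilde L_{1+u}=R_\pm\,(L_{1-u}\pm L_{1+u})\qquad\text{for all }u>0.
\]
Moreover, $R_+=R_-$ if $\varepsilon_0$ has all moments and infinitely many nonzero odd cumulants.
\end{itemize}
Conversely, let the two processes have the same $d$ and the same innovation law. The relation in (i) implies that $S_n$ and $\tilde S_n$ have the same law for every $n$. So does the relation in (ii), if $R_+=R_-$ or the innovations are symmetric.
\end{thm}

\begin{corollary}\label{C2}
Under the assumptions of the first part of Theorem \ref{T3}, $\tilde a=a$ in each of the following cases:
\begin{itemize}
\item[(a)] $d>0$ and the sequence $(A_j)_{j\in\Z}$ takes some value exactly once. This holds whenever $a_j\sim dj^{d-1}$.
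\item[(b)] $d=0$ and the sequence $(|A_j-1|)_{j\in\Z}$ takes some nonzero value exactly once.
\end{itemize}
If moreover the law of $\varepsilon_0$ has all moments and is determined by them, the two processes have the same law.
\end{corollary}

\begin{Rem}
Part (a) covers every long memory filter in the sense of Nasari and Ould-Haye (2020), with no rate in the relation $a_j\sim cj^{d-1}$.
\end{Rem}

\section{Illustrations}
{\it Filters from a tiling.} The set $F=\{0,1,5\}$ and its mirror image $\tilde F=\{0,4,5\}$ both tile $\Z$ under translation by $3\Z$. Their generating polynomials factor as
\[
1+z+z^5=(1+z+z^2)(1-z^2+z^3),\qquad 1+z^4+z^5=(1+z+z^2)(1-z+z^3).
\]
Let $c(z)=\sum c_kz^k$ be any short or long memory filter, with cumulated coefficients $C_k$. Up to a common normalizing constant, put
\[
a(z)=(1-z^2+z^3)\,c(z^3),\qquad \tilde a(z)=(1-z+z^3)\,c(z^3).
\]
Dividing by $1-z$ shows that $A_j=C_k$ on $3k+F$ and $\tilde A_j=C_k$ on $3k+\tilde F$. Hence $\tilde L_v=RL_v$, with the all-pass function $R=(1-z+z^3)/(1-z^2+z^3)$. By Theorem \ref{T3}, the partial sums have the same law for every $n$, whatever the common innovation law.

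The choice $c(z)=(1-\rho z)^{-1}$, $0<\rho<1$, gives two regular ARMA$(3,3)$ filters. The choice $c(z)=(1-z)^{-d}$ gives two seasonal long memory filters. In both cases $c_k$ is positive and strictly decreasing, and
\begin{gather*}
\E(X_0^2X_1)=\eta\sum_kc_k^2(c_k+c_{k+1}),\\
\E(\tilde X_0^2\tilde X_1)=-\eta\sum_kc_k(c_k+c_{k-1})^2,\qquad
\E(\tilde X_0^2\tilde X_{-1})=\eta\sum_kc_k^2(c_k+c_{k-1}).
\end{gather*}
For $\eta\ne0$ the first two differ in sign, and the first and third differ by $\eta\sum c_kc_{k+1}(c_k-c_{k+1})\neq0$. So $X$ has neither the law of $\tilde X$ nor that of its time reversal.

\medskip
{\it Finite moving averages.} Table 1 lists the weights of the innovations in $S_n$ for the filters $(1+z+z^3)(1+2z)$ and $(1+z+z^3)(2+z)$, before division by $9$. In each row the two lists are permutations of each other. The cumulated coefficients take different values, so the conclusion of Theorem \ref{T3} fails. The assumption of infinite order is therefore needed. This example is a variant of the interleaved strings of Acharya {\it et al} (2015).

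\begin{table}[h]
\centering
\caption{Two MA(4) filters whose partial sums have the same laws}
\begin{tabular}{ccc}
\hline
$n$ & first filter & second filter\\
\hline
1 & $1,3,2,1,2$ & $2,3,1,2,1$\\
2 & $1,4,5,3,3,2$ & $2,5,4,3,3,1$\\
3 & $1,4,6,6,5,3,2$ & $2,5,6,6,4,3,1$\\
4 & $1,4,6,7,8,5,3,2$ & $2,5,6,8,7,4,3,1$\\
$\ge5$ & $1,4,6,7,9,\dots,9,8,5,3,2$ & $2,5,6,8,9,\dots,9,7,4,3,1$\\
\hline
\end{tabular}
\end{table}

\section{Proofs}
We first record three facts. For $n,j\in\Z$ put
\[
b_{n,j}=A_{j+n}-A_j,\qquad m_r(n)=\sum_jb_{n,j}^r\quad(r=2,3,\dots).
\]
Then $m_r(-n)=(-1)^rm_r(n)$. For $n\geq1$ we have $S_n=\sum_jb_{n,j}\varepsilon_{-j}$, so the $r$th cumulant of $S_n$ is $m_r(n)$ times that of $\varepsilon_0$.

The first fact is the limit underlying Theorem 1 of Nasari and Ould-Haye (2020):
\begin{equation}\label{lead}
n^{-1-rd}\,m_r(n)\to\int\big((1+x)_+^d-x_+^d\big)^r\,dx\in(0,\infty),
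\end{equation}
where $x_+^0=1_{\{x>0\}}$. In our long memory class it follows by dominated convergence, since $n^{-d}|b_{n,\lfloor nx\rfloor}|\le C(2+x)^{d-1}1_{\{x\ge-1\}}$. Under short memory the $b_{n,j}$ are bounded, and
\begin{equation}\label{box}
\sum_j|b_{n,j}-1_{[-n,-1]}(j)|\le2\sum_i|a_i|\min(i,n)=o(n).
\end{equation}

Second, let $\Delta m(n)=2m(n)-m(n-1)-m(n+1)$. If $K(i,j)$ is summable along each diagonal, a shift of indices gives
\begin{equation}\label{diff}
\Delta\sum_jK(j+n,j)=\sum_j(\nabla_1\nabla_2K)(j+n,j),
\end{equation}
where $\nabla_1$ and $\nabla_2$ act on the first and second argument.

Third, put $f_j=\nabla^2A_j$ and $g_j=\nabla^2(A_j^2)$, with generating functions $f(z)=(1-z)a(z)$ and $g(z)$. In Theorems \ref{T1} and \ref{T2} both sequences are summable; under long memory they are $O(j^{2d-2})$. Apply \eqref{diff} twice to $(A_i-A_j)^r$. Terms depending on one index only disappear, and we obtain, for $|z|=1$,
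\begin{equation}\label{spec}
\sum_{n\in\Z}\Delta^2m_2(n)z^n=-2|f|^2,\qquad \sum_{n\in\Z}\Delta^2m_3(n)z^n=6\ii\,\im(f\bar g).
\end{equation}

We write $(x)_k=x(x-1)\cdots(x-k+1)$. For $k\ge2$ and $0\neq\alpha<1/2$,
\begin{equation}\label{rho}
\rho_k(\alpha):=\frac{2(\alpha)_k}{(2\alpha)_k}=\prod_{i=1}^{k-1}\frac{i-\alpha}{i-2\alpha}\quad\text{is positive and different from }1.
\end{equation}

\subsection{Proof of Theorem \ref{T1} and Corollary \ref{C1}}
By \eqref{lead}, $\tilde d=d$ and $\tilde\eta=\eta$. Hence $\tilde m_3=m_3$ on $\mathcal N$.

{\it Step 1: expansions.} By Darboux's method, $A_j$ has a complete asymptotic expansion $\mathsf A(j)$, where $\mathsf A(t)=t^d(1+c_1t^{-1}+\cdots)$ is a formal series. Let $\Lambda$ be the termwise map
\[
\Lambda t^\beta=\Gamma(\beta+1)s^{-\beta-1},\qquad\beta\notin\Z.
\]
It is injective, it turns differentiation into multiplication by $s$, and it turns the shift $t\mapsto t+\tau$ into multiplication by $e^{\tau s}$.

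Put $z=e^{-s}$. The polylogarithm $\sum_{j\ge1}j^\beta z^j$ is analytic at every point of the unit circle other than $1$. Near $s=0$ it differs from $\Lambda t^\beta$ by an analytic function. Since $d$ and $2d$ are not integers, it follows that $f$ and $g$ are $C^\infty$ on the circle away from $1$, and that for $s=\ii\lambda$ near $0$
\begin{equation}\label{exp}
f\simeq(1-e^{-s})^2\Lambda\mathsf A,\qquad g\simeq(1-e^{-s})^2\Lambda(\mathsf A^2)+h(s).
\end{equation}
Here $h$ is a formal power series. No such term occurs in $f$, because $f=(1-z)^{1-d}H$. The sign $\simeq$ means that, for any $N$, a long enough truncation leaves a $C^N$ remainder whose derivatives up to order $N$ vanish at $0$.

So the odd function $\im(f\bar g)$ has an expansion at $\lambda=0+$ with exponents in $2-3d+\Z_{\ge0}$ and $1-d+\Z_{\ge0}$. These two sets are disjoint. The Fourier coefficients of a smoothly cut off power $\lambda_+^\beta$ equal a constant times $n^{-\beta-1}$, up to a rapidly decreasing error. By \eqref{spec}, $\Delta^2m_3(n)$ therefore has a complete expansion in powers of $n$. Summing four times, $m_3(n)$ has a complete expansion in terms $n^\beta$ and $n^\beta\log n$, with exponents tending to $-\infty$.

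The same is true of $\tilde m_3-m_3$. This difference vanishes on an infinite set, so every term of its expansion is zero and it decreases faster than any power of $|n|$. Consequently
\[
W(\lambda)=\im\big(\tilde f\,\bar{\tilde g}-f\bar g\big)
\]
is an odd $C^\infty$ function.

{\it Step 2: the first discrepancy.} Suppose that $\tilde H\ne H$. The normalization gives $\tilde H(1)=H(1)$. The ratio $\tilde H/H$ is not of the form $z^\tau$, since it is finite and nonzero at $z=0$. So there are real numbers $\tau$ and $\gamma\ne0$, and an integer $k\ge2$, such that
\[
\Lambda\tilde{\mathsf A}=e^{-\tau s}(1+\gamma s^k+\cdots)\,\Lambda\mathsf A .
\]
This says that $\tilde{\mathsf A}(t+\tau)=\mathsf A(t)+\gamma(d)_kt^{d-k}+\cdots$, where the dots stand for lower powers. Squaring gives $\tilde{\mathsf A}^2(t+\tau)=\mathsf A^2(t)+2\gamma(d)_kt^{2d-k}+\cdots$, and so
\[
\Lambda(\tilde{\mathsf A}^2)=e^{-\tau s}\big(1+\gamma\rho_k(d)s^k+\cdots\big)\,\Lambda(\mathsf A^2).
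\]
Insert these in \eqref{exp}. The factors $e^{-\tau s}$ cancel in the product with the conjugate. Among the terms of $W$ with exponent in $2-3d+\Z$, the first is
\[
\gamma\,\Gamma(1+d)\Gamma(1+2d)\,\big(1+(-1)^k\rho_k(d)\big)\sin\frac{\pi(k+d)}2\;\lambda^{k+2-3d}.
\]
It is nonzero by \eqref{rho}. An odd $C^\infty$ function has only odd integer exponents, so we must have $d=1/3$ and $k$ even.

In that case we use the extra assumption. If $\mathcal N$ contains every $n$, then $W=0$ by \eqref{spec}, a contradiction. If the variances agree on $\mathcal N$, then $\tilde\sigma=\sigma$ by \eqref{lead}, and the argument of Step 1 shows that $|\tilde f|^2-|f|^2$ is $C^\infty$. But for even $k$ this function is asymptotic to a nonzero multiple of $\lambda^{k+2-2d}$, again a contradiction. Hence $\tilde H=H$, which proves the theorem.

For Corollary \ref{C1}, take $\mu=0$ and let $n$ range over the given infinite set. The functions $\E_\vartheta(S_n^r)-\E_{\tilde\vartheta}(S_n^r)$, $r=2,3$, are holomorphic on a common complex neighbourhood of $\Theta^2$, because the series defining $m_r(n)$ converge locally uniformly there. At a common zero in $\Theta^2$, Theorem \ref{T1} makes the two filters proportional. Both begin with $1$, so they are equal, and then $\tilde\vartheta=\vartheta$. On a compact set, the common zeros of a family of holomorphic functions are those of a finite subfamily (Chirka (1989), \S5.7). This gives $\mathcal N_0$. The empirical moments converge almost surely by the ergodic theorem, and a continuous injection on a compact set has a continuous inverse. \qed

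\subsection{Proof of Theorem \ref{T2}}
By \eqref{lead}, the two processes share $d$, $\sigma$ and $\eta$. By \eqref{spec},
\begin{equation}\label{same}
|\tilde f|=|f|\quad\text{and}\quad\im(\tilde g/\tilde f)=\im(g/f)\qquad(|z|=1,\ z\ne1).
\end{equation}
A similar quotient, formed from $a_j^2$ and $a_j$, underlies the method of Giannakis and Mendel (1989). Here only an imaginary part is observed, and we make up for this by reflection.

{\it Step 1: a quadratic identity.} The function $a(z)=f(z)/(1-z)$ is continuous on the closed disc away from $1$. As $z\to1$ in the closed disc,
\[
a(z)\sim\Gamma(1+d)(1-z)^{-d}.
\]
This is clear for $d=0$. For $d>0$, the coefficients of the difference of the two sides are $o(j^{d-1})$, with increments $O(j^{d-2})$. Split their series at $j=M/|1-z|$ and sum the tail by parts. The result is at most $(o(1)+CM^{d-1})|1-z|^{-d}$, and $M$ is arbitrary.

Hence $a$ and $\tilde a$ are bounded away from zero near the circle, and have finitely many zeros in the disc. The function $R=\tilde a/a$ is continuous up to the circle and has modulus one there. By Schwarz reflection it is rational. Also $R(1)=1$ and $R(0)\ne0,\infty$.

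Likewise $T=\tilde g/\tilde f-g/f$ has finitely many poles in the disc. By \eqref{same} it is real on the circle away from $1$, and it is $O(|1-z|^{-1})$ near $1$. By reflection, $T$ is rational with at most a simple pole at $1$. Its coefficients are real, so $T(1/z)=T(z)$, which excludes a simple pole there.

Thus $R$ and $U=RT$ have Laurent series on the circle with exponentially decreasing coefficients $R_l$ and $U_l$. We have $\tilde f=Rf$ and $\tilde g=Rg+Uf$. Summing twice from $-\infty$, we get $\tilde A=R*A$ and
\begin{equation}\label{quad}
(R*A)^2-R*(A^2)=U*A,
\end{equation}
where $*$ is convolution and squares are taken termwise. We suppose that $R\ne1$ and derive a contradiction in each case.

{\it Step 2: case (a).} Put $x_j=A_j$ if $\alpha>0$, and $x_j=A_j-1$ if $\alpha<0$. Then $x_j\sim c_0j^\alpha$ with $c_0=c/\alpha$. Since $R(1)=1$, the left side of \eqref{quad} is unchanged when $A$ is replaced by $x$.

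We interpolate $x$ smoothly. Choose a real Schwartz function $\chi$ whose Fourier transform is supported in $[-3\pi/2,3\pi/2]$ and satisfies $\sum_k\hat\chi(\cdot+2\pi k)=1$. Put $x(t)=\sum_jx_j\chi(t-j)$. Then $x(j)=x_j$ and $x(t)\sim c_0t^\alpha$. By the support condition, $\chi^{(l)}$ is the $l$th difference of a Schwartz function, so $x^{(l)}(t)=O(t^{\alpha-l})$ for all $l$. The Arzel\`a--Ascoli theorem, applied to $y\mapsto t^{-\alpha}x(ty)$, now gives
\[
x^{(l)}(t)\sim c_0(\alpha)_l\,t^{\alpha-l}\qquad(l\ge0).
\]

Let $\tau=\sum lR_l$. Since $R$ is not a power of $z$, there is a smallest $k\ge2$ with
\[
\gamma=\frac1{k!}\sum_lR_l(\tau-l)^k\ne0.
\]
Taylor's formula at $t=j-\tau$ gives
\begin{align*}
(R*x)_j&=x(t)+\gamma x^{(k)}(t)+O(t^{\alpha-k-1}),\\
(R*x^2)_j&=x^2(t)+\gamma(x^2)^{(k)}(t)+O(t^{2\alpha-k-1}).
\end{align*}
So the left side of \eqref{quad} is asymptotic to
\[
\gamma c_0^2\,(2\alpha)_k\big(\rho_k(\alpha)-1\big)\,j^{2\alpha-k}.
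\]
The coefficient is nonzero by \eqref{rho}, and the exponent is negative.

Now consider the right side. It vanishes if $U=0$. It has a nonzero limit if $\alpha<0$ and $U(1)\ne0$. Otherwise it is asymptotic to a nonzero multiple of $j^{\alpha-m}$, where $m\geq0$ is the order of the first nonzero moment of $(U_l)$. Since $\alpha$ is not an integer, $\alpha-m\ne2\alpha-k$. Each possibility contradicts \eqref{quad}.

{\it Step 3: case (b).} Write $R=\tilde P/P$ and $T=V/D$ with real polynomials and $P(0)\ne0$. Define a sequence $C$, zero at negative indices, by $A=P*C$. Then $\tilde A=\tilde P*C$, and the identity $\tilde g=Rg+RTf$ becomes
\[
D*\big[P*(\tilde P*C)^2-\tilde P*(P*C)^2\big]=(VP\tilde P)*C.
\]
This is a polynomial relation between $C_j,\dots,C_{j-q}$ for some $q$, with coefficients independent of $j$.

The relation is not trivial. If its quadratic part were zero, testing it on $C_j=\zeta^{-j}$ would give $R(\zeta)^2=R(\zeta^2)$ for all $\zeta$. Comparing the lowest terms at $\zeta=0$ would then give $R=1$.

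Let $\mathbb K$ be the field generated by $a_0$ and the coefficients of $P,\tilde P,V,D$. Applying the relation to disjoint blocks of length $q+1$, we see that $C_0,\dots,C_N$ have transcendence degree at most $Nq/(q+1)+O(1)$ over $\mathbb K$. They generate the same field over $\mathbb K$ as $a_0,\dots,a_N$. By (b), and since $\mathbb K$ is finitely generated, that field has transcendence degree at least $N-O(1)$. This is impossible for large $N$. \qed

\subsection{Proof of Theorem \ref{T3} and Corollary \ref{C2}}
Equality of the variances gives $\tilde d=d$ by \eqref{lead}. Let $\mu_n$ be the counting measure of the nonzero weights $b_{n,j}$, and let $\mathcal M_n$ be the multiset of their absolute values. We shall use that a square summable multiset of positive numbers is determined by infinitely many of its integer power sums. Indeed, these give the largest element and its multiplicity, and one continues by induction.

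{\it Step 1: $\mathcal M_n=\tilde{\mathcal M}_n$.} Put $\psi=-\log|\varphi|\in[0,\infty]$. By assumption,
\[
\sum_{x\in\mathcal M_n}\psi(xt)=\sum_{x\in\tilde{\mathcal M}_n}\tilde\psi(xt)\qquad\text{for all $n$ and $t$}.
\]
Consider the multisets of pairwise products $\mathcal A=\mathcal M_n\tilde{\mathcal M}_1$ and $\mathcal B=\tilde{\mathcal M}_n\mathcal M_1$. Both are $p$-summable for some $p<2$. We have
\begin{equation}\label{lin}
\sum_{x\in\mathcal A}\psi(xt)=\sum_{x\in\mathcal B}\psi(xt),
\end{equation}
because both sides equal the sum of $\tilde\psi(xt)$ over $\tilde{\mathcal M}_n\tilde{\mathcal M}_1$. We claim that $\mathcal A=\mathcal B$.

If all moments exist, this is the argument of Marcinkiewicz (1939). The function $\psi$ has infinitely many nonzero Taylor coefficients at $0$. Otherwise $|\varphi|^2$ would be Gaussian by his theorem, and so would $\varphi$ by Cram\'er's theorem. By \eqref{lin}, infinitely many power sums of $\mathcal A$ and $\mathcal B$ agree.

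Under the second alternative in \eqref{M}, put $h(u)=e^{-2u}\psi(e^u)-\sigma^2/2$. The integrals of $|h|$ over unit intervals are bounded, and $h(u)\to0$ as $u\to-\infty$. Let
\[
\nu=\sum_{x\in\mathcal A}x^2\delta_{-\log x}-\sum_{x\in\mathcal B}x^2\delta_{-\log x}.
\]
Letting $t\to0$ in \eqref{lin} shows that $\nu$ has total mass zero, and then \eqref{lin} reads $\nu*h=0$ almost everywhere. Suppose that $\nu\ne0$. By $p$-summability, $\hat\nu$ is analytic near the real line, so its real zeros are isolated. Let $\chi$ be any Schwartz function with compactly supported Fourier transform. Then $h*\chi$ is bounded and its Fourier transform has finite support, so it is a trigonometric polynomial. It tends to $0$ at $-\infty$, and therefore vanishes. Thus $h=0$, and $\varepsilon_0$ is Gaussian by Cram\'er's theorem. This contradiction proves the claim.

For even $r$, the claim gives $m_r(n)/\tilde m_r(n)=m_r(1)/\tilde m_r(1)$. The left side tends to $1$ by \eqref{lead}. Hence $m_r=\tilde m_r$ for all even $r$, and $\mathcal M_n=\tilde{\mathcal M}_n$.

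{\it Step 2: long memory.} We need two estimates:
\begin{equation}\label{gap}
\inf_jb_{n,j}\ge-o(n^d),\qquad\qquad A_j+A_n-A_{j+n}\to\infty\quad\text{as }\min(j,n)\to\infty.
\end{equation}
For the first, use $A_j\sim j^d$ when $j\le Mn$, and $|b_{n,j}|\le CM^{d-1}n^d$ when $j>Mn$, with $M$ arbitrary. For the second, we may assume that $j\le n$ and $j/n\to y\in[0,1]$. If $y>0$, the expression divided by $j^d$ tends to $y^{-d}(y^d+1-(1+y)^d)>0$. If $y=0$, it tends to $1$, because $|A_{j+n}-A_n|\le Cjn^{d-1}$.

By Step 1 and the first estimate, the signed measures $\pi_n=\mu_n-\mu_{n+1}$ and $\tilde\pi_n$ agree on $(n^d/2,\infty)$ for large $n$. On this half-line,
\[
\pi_n=\sum_{j\ge0}\big(\delta_{A_{j+n}-A_j}-\delta_{A_{j+n}-A_{j-1}}\big)=\sum_{j\ge0}\sum_v\ell_{v,j}\,\delta_{A_{j+n}-v},
\]
since the terms with $j<0$ cancel.

Fix $K>0$. By the second estimate, there is $J$, with $A_J>K$, such that for large $n$ only the indices $j\le J$ contribute to $(A_n-K,\infty)$. For these indices $A_{j+n}-A_n\to0$, so the sum telescopes in the limit. Hence the translate of $\pi_n$ by $-A_n$ has locally bounded variation and converges vaguely to $-\delta_0$. Moreover, the largest point of the support of $\pi_n$ is $A_n+O(1)$. The same statements hold for $\tilde\pi_n$ and $\tilde A_n$. The statement on supports shows that $A_n-\tilde A_n$ is bounded, and the vague limits then show that $A_n-\tilde A_n\to0$.

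Now fix $v$. Choose $\delta>0$ so that no other value of $A$ or $\tilde A$ lies within $2\delta$ of $v$. Restricting $\pi_n=\tilde\pi_n$ to the interval of radius $\delta$ around $A_n-v$, we get
\[
\sum_j\ell_{v,j}\,\delta_{A_{j+n}}=\sum_j\tilde\ell_{v,j}\,\delta_{\tilde A_{j+n}}\qquad\text{for }n\ge n_0(v).
\]
Evaluate both sides at a point $w$. If $w$ is large, both values are zero for every integer $n<n_0(v)$, so they agree for all $n\in\Z$. Taking generating functions in $n$ and multiplying by $1-z$, we obtain
\begin{equation}\label{prod}
L_v(1/z)\,L_w(z)=\tilde L_v(1/z)\,\tilde L_w(z)\qquad\text{for all }w\ge w_0(v).
\end{equation}

There are arbitrarily large $w$ with $L_w\ne0$. Put $R=\tilde L_0/L_0$. For such $w$, \eqref{prod} with $v=0$ gives $L_w(z)=R(1/z)\tilde L_w(z)$. Substituting this in \eqref{prod} gives $\tilde L_v=RL_v$ for every $v$. The case $v=w$ yields $R(z)R(1/z)=1$. This proves (i).

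{\it Step 3: short memory.} Put $r_j=A_j-1$. The values of this sequence accumulate only at $0$. Fix $u\ne0$, and let $w\ne0$ be small.

Suppose that $r_{j+n}-r_j=u+w$ with $n\ge1$. One of the two terms has modulus at least $|u|/3$, and so belongs to a fixed finite set. The other is then at distance $|w|$ from one of finitely many fixed points. For small $w$ this is possible only if that point is $0$. So $(r_j,r_{j+n})$ equals $(-u,w)$ or $(-w,u)$. The second case is impossible for small $w$, because $E_{1-w}$ then lies to the right of $E_{1+u}$. Similarly $E_{1+w}$ lies to the right of $E_{1-u}$. Therefore, for $0<|z|<1$,
\begin{equation}\label{short}
(1-z)(1-1/z)\sum_{n\ge1}\mu_n\{u+w\}\,z^n=L_{1-u}(1/z)\,L_{1+w}(z).
\end{equation}

Write $L_u^\pm=L_{1-u}\pm L_{1+u}$. By Step 1, the sum of \eqref{short} over $(u,w)$ and $(-u,-w)$ is the same for both filters. So is the sum over $(u,-w)$ and $(-u,w)$. Adding and subtracting these, we find that for each $u>0$ and all small $w>0$,
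\[
L_u^\pm(1/z)\,L_w^\pm(z)=\tilde L_u^\pm(1/z)\,\tilde L_w^\pm(z).
\]
Since $a$ has infinite order, there are arbitrarily small $w>0$ with $L_w^\pm\ne0$. Also $L_1^\pm(1)=-1$. The argument after \eqref{prod} now gives the relation in (ii), with $R_\pm=\tilde L_1^\pm/L_1^\pm$.

Suppose further that $\varepsilon_0$ has all moments and infinitely many nonzero odd cumulants. Then $\tilde X_0$ has all moments, and so does its independent summand $\tilde a_0\tilde\varepsilon_0$. By \eqref{lead}, the cumulants of the two innovation laws agree. Hence $m_r=\tilde m_r$ for infinitely many odd $r$. Cancelling common weights and comparing the largest remaining ones, Step 1 now gives $\mu_n=\tilde\mu_n$. We can then use \eqref{short} without symmetrizing, which gives $R_+=R_-$.

{\it Step 4: the converse.} Let $d>0$. For $v\ne w$ put
\[
N_{v,w}(n)=\#\{j:A_j=v,\ A_{j+n}=w\},\qquad n\in\Z.
\]
By \eqref{diff}, $\Delta N_{v,w}$ has generating function $L_v(1/z)L_w(z)$. Under (i) this is the same for both filters. The sequences $N_{v,w}$ and $\tilde N_{v,w}$ vanish on a common half-line, so they are equal. Summing over $w-v=x$ gives $\mu_n\{x\}=\tilde\mu_n\{x\}$ for all $x\ne0$. Hence the sums have the same law.

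Let $d=0$. For real $y$ put $\Phi(n)=\sum_j(e^{\ii yb_{n,j}}-1)$. By \eqref{diff}, $\Delta\Phi$ is the autocorrelation of the summable sequence $\nabla e^{\ii yr_j}$. That sequence has generating function
\[
\sum_{u>0}(\cos yu-1)L_u^+(z)-\ii\sum_{u>0}(\sin yu)L_u^-(z).
\]
Multiplication by an all-pass function preserves autocorrelations. So under (ii), the real part of the sequence has the same autocorrelation for both filters, and so does the imaginary part. Hence $\operatorname{Re}\Delta\Phi=\operatorname{Re}\Delta\tilde\Phi$. If $R_+=R_-$, then even $\Delta\Phi=\Delta\tilde\Phi$.

For both filters $\Phi(0)=0$, and $\Phi(n)/n\to e^{\ii y}-1$ by \eqref{box}. So we may remove $\Delta$ from these identities. Expanding in $y$, we get $\mathcal M_n=\tilde{\mathcal M}_n$, which suffices for symmetric innovations. If $R_+=R_-$ we get $\mu_n=\tilde\mu_n$, which suffices for all innovations. This completes the proof of the theorem.

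For Corollary \ref{C2}(a), let $E_v=\{j\}$. Then $R=z^{-j}\sum_{i\in\tilde E_v}z^i$ is a Laurent polynomial with nonnegative coefficients and $R(z)R(1/z)=1$, so $R=z^k$. Since $L_0(0)=\tilde L_0(0)=-1$, we have $k=0$, and all level sets agree. If $a_j\sim dj^{d-1}$, then $A_j$ is eventually strictly increasing and unbounded, so it takes its large values only once.

In case (b), the same argument for $R_+$ shows that $|\tilde A_j-1|$ also takes the value in question exactly once. Thus $R_+=z^k$ and $R_-=\pm z^k$ with the same $k$. The sign is positive because $L_1^-(1)=\tilde L_1^-(1)=-1$, and $k=0$ as before.

Finally, when all moments exist, the two innovation laws have the same cumulants, as shown in Step 3. This gives the last assertion of the corollary. \qed

\end{document}
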